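# Noiseless Privacy of Monotone Queries under Large Leaks

Claude

*Autonomous unpublished manuscript*

## Abstract

Noiseless privacy lets a curator publish an exact answer, relying on the adversary's uncertainty about the data. On random bits, parity is perfectly private, but it says nothing about which way the population leans. Votes and thresholds, which do, are monotone.

We ask how private a monotone query on $n$ random bits can be when the adversary knows $\rho n$ of them, whatever their values. Majority has privacy loss at least $2\rho$. We show that for $\rho\le0.12$ the best monotone query has loss $n^{-1+\Theta(\rho)}$, with no failure probability. For $\rho>1/3$, no nonconstant monotone query has vanishing loss. If a failure probability $\delta$ is allowed, the optimal loss is $\Theta(\log n\log(1/\delta)/n)$ for every fixed $\rho\in(0,1)$, over a range of $\delta$ from $n^{-2}$ down to a stretched exponential.

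The query is a random decision list of monotone formulas. The lower bound uses a distribution that is extremal for a logarithmic Sobolev functional.

## 1 Introduction

Differential privacy [DMNS06] protects an individual against an adversary who knows every other record, and so it requires randomized answers. Bhaskar, Bhowmick, Goyal, Laxman and Thakurta [BBG+11] observed that the records unknown to the adversary can supply this randomness. Their definition is the following.

**Definition 1** ($\epsilon$-noiseless privacy [BBG+11]). *A deterministic query $f$ on a random database $T=\langle t_1,\dots,t_n\rangle$ is $\epsilon$-noiseless private for entry $i$, given auxiliary information $\mathcal Aux$, if for all output sets $\mathcal O$ and values $a,a'$,*
$$\Pr[f(T)\in\mathcal O\mid t_i=a,\mathcal Aux]\le e^{\epsilon}\Pr[f(T)\in\mathcal O\mid t_i=a',\mathcal Aux].$$

Their best examples on boolean data are parity and random functions. Most applications cannot use either.

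*Secret Ballots:* Consider a referendum in which only the result is announced. The rule must be monotone: changing a vote to "yes" cannot defeat the proposal. Suppose that five percent of the voters have publicly voted "no". If the proposal still wins a majority, an observer learns something about each remaining voter, and this loss does not shrink as the electorate grows. Other monotone rules seem unlikely to help. By the theorem of Kahn, Kalai and Linial [KKL88], every balanced monotone rule has a bloc of that size which makes one result very unlikely. Definition 1 requires that even this unlikely result reveal almost nothing.

This suggests the question: *"How private can a monotone query be when a constant fraction of the database has leaked?"*

**Our Results.** The entries are independent uniform bits. The adversary knows up to $d=\rho n$ of them, and privacy must hold for every choice of their positions and values (Definition 2). Let $\epsilon^*(n,d,\delta)$ be the least loss achieved, with failure probability $\delta$, by a monotone query whose two outputs are equally likely. Put
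$$\beta(\rho)=\ln\frac{1+\rho}{1-\rho}\Big/\ln\frac{2-2\rho}{1+3\rho}.$$
For $\rho\le0.12$ we have $\beta(\rho)\le8\rho$ and $\beta(\rho)<0.94$.

**Theorem 1** (Pure privacy). *There are absolute constants $c,C>0$ such that, for all large $n$ and all $\rho=d/n\le0.12$,*
$$c\,n^{-1+\rho/400}\ln n\;\le\;\epsilon^*(n,d,0)\;\le\;C\,n^{-1+\beta(\rho)}\ln^2n.$$
*For $1/3<\rho<1/2$ we have $\epsilon^*(n,d,0)\ge\ln\frac{\rho}{1-2\rho}>0$. For $\rho\ge1/2$ no finite loss is possible.*

In the referendum above, a monotone rule therefore achieves loss $O(n^{-0.8})$, while majority has loss above $0.1$. The polynomial price of the leak is unavoidable: loss $n^{-1+o(1)}$ is possible exactly when $d=o(n)$.

**Theorem 2** (Approximate privacy). *Fix $\rho\in(0,1)$. Uniformly for $\exp(-n^{\rho/400})\le\delta\le n^{-2}$,*
$$\epsilon^*(n,\lfloor\rho n\rfloor,\delta)=\Theta\!\left(\frac{\ln n\cdot\ln(1/\delta)}{n}\right).$$

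Both theorems follow from Lemma 1, Theorem 3 and Theorem 7.

**Multiple Queries.** Suppose that up to $0.12n$ entries persist and the others are refreshed between queries. Our query can then be answered polynomially many times with constant total loss and $\delta=0$ (Corollary 1).

**Future Work.** The constants multiplying $\rho$ in the two exponents of Theorem 1 differ, and for $d\le n/\ln n$ the bounds differ by a factor of order $\ln n$. We locate the largest fraction that permits vanishing pure loss only between $0.12$ and $1/3$. Our query is also non-explicit, and its guarantees are asymptotic.

**Related Works.** The closest work on privacy is that of Liu, Lu, Xia and Zikas [LLXZ18]. They show that many common voting rules leak $\Theta(n^{-1/2})$ in total variation when the adversary knows no votes. The closest constructions are the random formulas of Ajtai and Linial [AL93] and of Bourgain, Kahn and Kalai [BKK14]. Section 5 gives a fuller comparison and credits the techniques we use.

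## 2 Our privacy setting

Throughout, $T$ is uniform on $\{0,1\}^n$, $n$ is large, $0\le d<n$ and $\rho=d/n$. A set $A\subseteq\{0,1\}^n$ is *increasing* if $x\in A$ and $y\ge x$ imply $y\in A$. A query $f:\{0,1\}^n\to\{0,1\}$ is *monotone* if $f^{-1}(1)$ is increasing. We write $\bar x$ for the bitwise complement of $x$.

A *leak* $\sigma$ assigns values to some of the entries, and $|\sigma|$ is their number. The other entries are *free*.

**Definition 2** (Privacy against $d$ leaked entries). *A query $f$ is $(\epsilon,\delta)$-private against $d$ leaked entries if, for all $|\sigma|\le d$, all free $i$ and all $o,a,a'\in\{0,1\}$,*
$$\Pr[f(T)=o\mid\sigma,t_i=a]\le e^\epsilon\Pr[f(T)=o\mid\sigma,t_i=a']+\delta.$$

For $\delta=0$ this is Definition 1, imposed for every such leak. The guarantee holds even if the adversary chooses the leaked values, as the active attacker of [DMKB19] does. We start with two elementary obstructions.

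**Lemma 1.** *Let $f$ be nonconstant, monotone and $(\epsilon,0)$-private against $d$ leaked entries, with $\epsilon<\infty$. Then $\rho<1/2$ and $e^\epsilon\ge\rho/(1-2\rho)$. If $f$ is majority, then $e^\epsilon\ge1/(1-2\rho)$.*

*Proof.* By induction on $|\sigma|$, both outputs remain possible under every leak of size at most $d+1$. Hence every $x\in f^{-1}(1)$ has more than $d$ ones, since leaking its ones forces the output.

Suppose that every $x\in f^{-1}(1)$ has at least $k$ ones. Leak $d$ zeros and condition on $f(T)=1$. Some free entry now equals $1$ with probability at least $k/(n-d)$. By Bayes' rule this probability is at most $e^\epsilon/(1+e^\epsilon)$. So $k<n-d$ and $e^\epsilon\ge k/(n-d-k)$. Take $k=d$ in general, and $k=n/2$ for majority. □

## 3 A private monotone query

**Theorem 3.** *In each of the following cases there is a monotone query $f$, with $f(\bar x)=1-f(x)$, that is $(\epsilon,\delta)$-private against $d$ leaked entries.*

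*(a) $\rho\le0.12$, $\delta=0$ and $\epsilon=O(n^{-1+\beta(\rho)}\ln^2n)$.*

*(b) $\rho\le\rho_0$ for a fixed $\rho_0<1$, $\exp(-n^{0.9})\le\delta\le n^{-2}$ and $\epsilon=O(\ln n\ln(1/\delta)/n)$. The constant depends on $\rho_0$.*

A single formula with short clauses is not private, because the adversary can leak zeros on all but one entry of a clause. We use a long list of independent formulas, each rarely satisfied, and show that no leak has much effect on the list as a whole.

### 3.1 The construction

Let $\gamma=1/\ln n$. In case (a) set $b=\rho+\gamma$ and $\Lambda=16\ln n$. In case (b) set $b=\gamma$ and $\Lambda=8\ln(1/\delta)\ge16\ln n$. In both cases put
$$z_0=\frac{1-b}2-\gamma,\qquad \zeta=\frac{1+\rho+2b}4+3\gamma,\qquad w=\left\lceil\frac{\ln(4n)}{\ln(z_0/\zeta)}\right\rceil,$$
$$m=\Lambda z_0^{-w},\qquad \lambda(z)=mz^w,\qquad \Lambda'=\lambda(1-z_0).$$
The ratio $z_0/\zeta$ is at most $2$ and at least a constant greater than $1$. Hence
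$$z_0\ge0.4,\qquad \ln n\le w=O(\ln n),\qquad nm\zeta^w\le\Lambda/4.\tag{1}$$

In case (a), $z_0/\zeta=\frac{2-2\rho}{1+3\rho}+O(\gamma)$ and $(1-z_0)/z_0=\frac{1+\rho}{1-\rho}+O(\gamma)$. In case (b), $(1-z_0)/z_0=1+O(\gamma)$. Therefore
$$\Lambda'=O(n^{\beta(\rho)}\ln n)\ \text{ in case (a)},\qquad \Lambda'=O(\ln(1/\delta))\ \text{ in case (b)}.\tag{2}$$
In particular, $\Lambda'\le n^{0.95}$.

Let $Z(x)$ be the set of zeros of $x$, and let $z(x)=|Z(x)|/n$. A *random formula* is a Poisson process of total intensity $m$, spread uniformly over the tuples in $[n]^w$. Its points are called clauses. It accepts $x$ if no clause lies in $Z(x)^w$. The accepted set is increasing, and it contains $x$ with probability $e^{-\lambda(z(x))}$.

Let $A_1,A_2,\dots$ be the accepted sets of independent random formulas, and put
$$U_j=\{x:x\in A_j,\ \bar x\notin A_j\},\qquad V_j=\{x:x\notin A_j,\ \bar x\in A_j\}.$$
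The input $x$ is *decided* at the first step $j$ with $x\in U_j\cup V_j$. We set $f(x)=1$ if $x\in U_j$, and $f(x)=0$ if $x\in V_j$. Almost surely every input is decided, and $f(\bar x)=1-f(x)$ by symmetry.

The query is monotone. Indeed, each $U_j$ is increasing and each $V_j$ is decreasing. If $x$ is decided as $1$ at step $j$ and $y\ge x$, then $y$ lies in $U_j$ and in none of $V_1,\dots,V_j$. So $f(y)=1$.

The events $x\in A_j$ and $\bar x\in A_j$ involve disjoint sets of tuples, so they are independent. When $z(x)=z$, the point $x$ therefore lies in $U_j$ and $V_j$ with probabilities
$$u=e^{-\lambda(z)}(1-e^{-\lambda(1-z)}),\qquad v=e^{-\lambda(1-z)}(1-e^{-\lambda(z)}).$$
Let $\pi_1(z)=u/(u+v)$ and $\pi_0(z)=v/(u+v)$. Then
$$\frac{\pi_1(z)}{\pi_0(z)}=\frac{e^{\lambda(1-z)}-1}{e^{\lambda(z)}-1}.\tag{3}$$

For $z\in[z_0,1-z_0]$, both $\lambda(z)$ and $\lambda(1-z)$ lie in $[\Lambda,\Lambda']$. On this interval the derivative of $\ln(e^{\lambda(z)}-1)$ lies between $0$ and $2w\lambda(z)/z\le5w\Lambda'$. Hence, for $o\in\{0,1\}$ and $z\in[z_0,1-z_0]$,
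$$\pi_o(z)\ge\tfrac12e^{-\Lambda'},\qquad \left|\frac{d}{dz}\ln\pi_o(z)\right|\le10w\Lambda'.\tag{4}$$

Thus a secret list would give privacy on this interval. It remains to show that one fixed, public list does too.

### 3.2 Handling Auxiliary Information

If a leak $\sigma$ has $n_0$ zeros and $n_1$ ones, its *tilt* is $\tau=(n_0-n_1)/n$. Given $\sigma$, the mean of $z(T)$ is $(1+\tau)/2$. Call $\sigma$ *admissible* if $|\sigma|\le d+1$ and $|\tau|\le b$.

A *cell* is a nonempty set
$$\mathcal C=\{x:\ x\text{ agrees with }\sigma,\ z(x)=z\},$$
where $\sigma$ is admissible and $|z-(1+\tau)/2|\le\gamma$. Every cell has $z\in[z_0,1-z_0]$, and there are at most $3^n(n+1)$ cells. To take a union bound over them, we estimate $n$-th moments. Write $\|X\|_n=(\mathbb E|X|^n)^{1/n}$.

**Lemma 2.** *Fix a cell $\mathcal C$. Let $X_j$ and $X_j'$ be the fractions of $\mathcal C$ lying in $U_j$ and $V_j$. Then $\|X_j\|_n\le4e^{\Lambda/4}u$ and $\|X_j'\|_n\le4e^{\Lambda/4}v$.*

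*Proof.* Let $N=n-|\sigma|$. Each point of $\mathcal C$ has the same number $k$ of free zeros, and $|k-N/2|\le\gamma n$. Fix $y\in\mathcal C$ and draw $x$ uniformly from $\mathcal C$. Then $|Z(x)\cap Z(y)|$ is $n_0$ plus a hypergeometric variable of mean $k^2/N\le N/4+\frac32\gamma n$. Also,
$$n_0+\frac N4=\frac{n+|\sigma|+2\tau n}4\le\frac{(1+\rho+2b)n+1}4.$$
Hoeffding's bound for sampling without replacement [Hoe63] gives
$$\Pr\big[|Z(x)\cap Z(y)|>\zeta n\big]\le e^{-2\gamma^2n}.\tag{5}$$

Let $x_1,\dots,x_n$ be independent uniform points of $\mathcal C$. Then $\mathbb EX_j^n\le\Pr[x_1,\dots,x_n\in A_j]$. Condition on $x_1,\dots,x_{r-1}$ and on their acceptance. The clauses outside $\bigcup_{i<r}Z(x_i)^w$ still form a Poisson process. Given $x_r$, the probability that it is accepted is therefore at most
$$\exp\Big(-\lambda(z)+m\sum_{i<r}\big(|Z(x_r)\cap Z(x_i)|/n\big)^w\Big).$$
Average over $x_r$, using (1) and (5). The conditional probability of acceptance is at most
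$$e^{-\lambda(z)+\Lambda/4}+ne^{-2\gamma^2n}\le2e^{-\lambda(z)+\Lambda/4}\le4e^{\Lambda/4}u,$$
where we used $\lambda(z)\le n^{0.95}$. Multiplying over $r$ proves the first bound. The second follows by exchanging zeros and ones. □

We combine the steps of the list with the following inequality.

**Theorem 4** (Rio [Rio09]). *If $\xi_1,\dots,\xi_J$ are martingale differences and $p\ge2$, then $\|\sum_j\xi_j\|_p^2\le(p-1)\sum_j\|\xi_j\|_p^2$.*

**Lemma 3.** *With probability $1-o(1)$, for every cell and each output $o$, the fraction of the cell on which $f=o$ lies within $(1\pm n^{-2})\pi_o(z)$.*

*Proof.* Fix a cell, and let $q=u+v\le2e^{-\Lambda}$. Give a point the value $f(x)$ if it is decided by step $j$, and the value $\pi_1$ otherwise. Let $F_j$ be the average value over the cell, so that $F_0=\pi_1$.

At step $j$, the value of an undecided point changes by $\pi_0\mathbf 1_{U_j}-\pi_1\mathbf 1_{V_j}$. Since $\pi_0u=\pi_1v=\pi_0\pi_1q$, the sequence $F_j$ is a martingale. By Lemma 2,
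$$\|F_j-F_{j-1}\|_n\le\|\pi_0X_j+\pi_1X_j'\|_n\le8e^{\Lambda/4}\pi_0\pi_1q.$$
Take $J=\lceil4n/q\rceil\le5n/q$. Theorem 4 yields
$$\|F_J-\pi_1\|_n\le8n\sqrt{5q}\,e^{\Lambda/4}\pi_0\pi_1\le26ne^{-\Lambda/4}\pi_0\pi_1\le26n^{-3}\pi_0\pi_1.$$
By Markov's inequality, $|F_J-\pi_1|\le n^{-2}\pi_0\pi_1$ except with probability $10^{-n}$.

The probability that some point of the cell is undecided after step $J$ is at most $2^ne^{-4n}\le10^{-n}$. If all are decided, $F_J$ is the fraction on which $f=1$. A union bound over the cells completes the proof. □

*Proof of Theorem 3.* Fix $f$ satisfying the conclusion of Lemma 3. For an admissible leak $\sigma$, let $W$ be the event that the number of free zeros is within $\gamma n$ of its mean. This event is a union of cells. Its complement has probability at most $2e^{-2\gamma^2n}=o(n^{-2}e^{-\Lambda'})$. Lemma 3 and the first part of (4) give
$$\Pr[f(T)=o\mid\sigma]\in(1\pm2n^{-2})\;\mathbb E[\pi_o(z(T))\mathbf 1_W\mid\sigma].\tag{6}$$

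Now let $|\sigma|\le d$, let $i$ be free, and let $\sigma_a$ be $\sigma$ together with $t_i=a$.

*Suppose that $\sigma_0$ and $\sigma_1$ are both admissible.* Use the same free bits for both. The event $W$ is then the same, and $z(T)$ differs by $1/n$. By (4) and (6), the two probabilities of each output are within a factor $e^\epsilon$, where
$$\epsilon=10w\Lambda'/n+5/n^2.$$
By (1) and (2), this is the claimed loss. In case (a) every leak of size at most $d+1$ is admissible, so that case is proved.

*Suppose, in case (b), that one of them is not admissible.* By symmetry we may assume that both have tilt greater than $\gamma-2/n$. We show that output $1$ has probability at most $\delta$ under each, which implies the inequalities of Definition 2.

Deleting zeros from a leak can only increase this probability. So it suffices to treat an admissible leak with tilt in $(\gamma-2/n,\gamma]$. Under such a leak, $z(T)\ge\frac12+\frac\gamma4$ except with probability $e^{-2\gamma^2n/25}$. For these values of $z$,
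$$\lambda(z)-\lambda(1-z)\ge\lambda(\tfrac12)\big((1+\tfrac\gamma2)^w-1\big)\ge\Lambda/2.$$
By (3), $\pi_1(z)\le e^{\lambda(1-z)-\lambda(z)}\le e^{-\Lambda/2}=\delta^4$. Equation (6) now bounds the probability of output $1$ by $2(\delta^4+e^{-2\gamma^2n/25})\le\delta$. □

The query still reports which way the population leans. In both cases, the last estimate of $\pi_1$ and Lemma 3 for the empty leak show that $f$ disagrees with majority on at most a $2n^{-8}$ fraction of the layers near $z=\frac12\pm\frac\gamma2$. By monotonicity, the same holds on every layer where the margin is at least $n/\ln n$.

### 3.3 Handling multiple queries

We use the adversarial refreshment model of [BBG+11], with a fixed persistent set.

**Corollary 1.** *Suppose that a set of at most $d\le0.12n$ entries persists, and all other entries are redrawn before each of $k$ evaluations of the query in Theorem 3(a). The answers are jointly $O(kn^{-1+\beta(\rho)}\ln^2n)$-noiseless private for every entry, even given all other persistent entries.*

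*Proof.* Given the target entry and the persistent entries, the answers are independent. Changing the target changes the probability of each answer by a factor of at most $e^\epsilon$, and these factors multiply. □

## 4 Limits for monotone queries

Suppose that output $1$ has probability $e^{-L}$ under the current leak. For a private query, we will find a free entry whose value changes this probability by a relative amount $\Omega(L\ln n/n)$. Leaking that entry as a zero multiplies $L$ by $1+\Omega(\ln n/n)$. After $\rho n/2$ such steps, $L$ is $n^{\Omega(\rho)}$.

The product of $L$ and $\ln n$ is essential. The edge-isoperimetric inequality gives only $L/n$, and the Kahn–Kalai–Linial theorem gives only $\ln n/n$.

### 4.1 Increasing sets with small boundary

For nonempty $A\subseteq\{0,1\}^N$, let $s(A)$ be the number of edges of the cube leaving $A$, divided by $|A|$. For a distribution $\nu$, let $D(\nu)$ be its relative entropy with respect to the uniform distribution. Define
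$$Q(\phi)=\sum_{\{x,y\}}(\phi(x)-\phi(y))^2,\qquad Q_\phi(g)=\sum_{\{x,y\}}\phi(x)\phi(y)(g(x)-g(y))^2,$$
where the sums run over the edges of the cube. As usual, $\mathrm{Ent}_\nu(h)=\mathbb E_\nu[h\ln(h/\mathbb E_\nu h)]$.

**Theorem 5** (Gross [Gro75]). *If $\sum_x\phi(x)^2=1$, then $D(\phi^2)\le Q(\phi)$.*

We first find a distribution inside $A$ that satisfies an inequality of the same kind.

**Lemma 4.** *There is $\phi\ge0$, supported in $A$, such that $\nu=\phi^2$ is a distribution, $D(\nu)\le Q(\phi)\le2s(A)$, and $\mathrm{Ent}_\nu(g^2)\le2Q_\phi(g)$ for every $g\ge0$.*

*Proof.* Minimize $\Phi(\phi)=Q(\phi)-\frac12D(\phi^2)$ over the compact set of nonnegative unit vectors supported in $A$. Let $\phi$ be a minimizer and $\kappa=\Phi(\phi)$. The normalized indicator of $A$ shows that $\kappa\le s(A)$. Theorem 5 gives $D(\nu)\le Q(\phi)$, and hence $Q(\phi)\le2\kappa$.

Wherever $\phi(x)>0$, the Lagrange condition reads
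$$\sum_{y\sim x}(\phi(x)-\phi(y))=\phi(x)\Big(\kappa+\tfrac12\ln(2^N\nu(x))\Big).$$
The constant is identified as $\kappa$ by multiplying by $\phi(x)$ and summing. Expanding edge by edge also gives
$$Q(\phi g)=Q_\phi(g)+\sum_xg(x)^2\phi(x)\sum_{y\sim x}(\phi(x)-\phi(y)).$$
When $\mathbb E_\nu g^2=1$, these two identities imply
$$\Phi(\phi g)=\kappa+Q_\phi(g)-\tfrac12\mathrm{Ent}_\nu(g^2).$$
The left side is at least $\kappa$ by minimality. The case of general $g$ follows by scaling. □

**Lemma 5.** *Let $A\subseteq\{0,1\}^N$ be nonempty and increasing, let $s=s(A)$, and let $0<\theta<1$. There is a set $H$ of at most $11s/\theta^3$ coordinates with the following property. If the coordinates in $H$ are set to $1$, and each other coordinate is independently $1$ with probability $(1+\theta)/2$, then $A$ has probability at least $\exp(-16s/\ln(1/\theta))$.*

*Proof.* Take $\phi$ and $\nu$ from Lemma 4. Let $p_i=\nu(x_i=1\mid x_1,\dots,x_{i-1})$, with $p_i=\frac12$ on prefixes of probability zero. Put $g_i=|2p_i-1|$ and $v_i=\mathbb E_\nu g_i^2$. The chain rule and Pinsker's inequality give $\sum_iv_i\le2D(\nu)\le4s$. So $H=\{i:v_i>\theta^3/e\}$ has the stated size.

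*Step 1: the functions $g_i$ have small total energy.* Fix a direction $j$, and write $y^j$ for $y$ with bit $j$ flipped. For $k\ge j$ let
$$\omega_k=\sum_{y\in\{0,1\}^k}\sqrt{\nu(y)\nu(y^j)},$$
where $\nu(y)$ is the probability of the prefix $y$. Then $\omega_j\le1$, and $1-\omega_N$ is the contribution of direction $j$ to $Q(\phi)$.

For $i>j$ and $y\in\{0,1\}^{i-1}$, put $p=p_i(y)$, $p'=p_i(y^j)$ and
$$h(y)=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}.$$
Then $\omega_{i-1}-\omega_i=\sum_y\sqrt{\nu(y)\nu(y^j)}\,h(y)$. The comparison of total variation and Hellinger distance gives $(p-p')^2\le2h(y)$. Hence $(g_i(y)-g_i(y^j))^2\le8h(y)$.

By Cauchy–Schwarz, the sum of $\phi(x)\phi(x^j)$ over the extensions $x$ of $y$ is at most $\sqrt{\nu(y)\nu(y^j)}$. Summing over all $x$ counts each edge twice. So direction $j$ contributes at most $4(\omega_{i-1}-\omega_i)$ to $Q_\phi(g_i)$. It contributes nothing when $i\le j$.

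Telescoping in $i$ and summing over $j$ gives $\sum_iQ_\phi(g_i)\le4Q(\phi)\le8s$. By Lemma 4,
$$\sum_i\mathrm{Ent}_\nu(g_i^2)\le16s.\tag{7}$$

*Step 2: large biases outside $H$ contribute little.* When $v_i>0$,
$$\mathrm{Ent}_\nu(g_i^2)=\mathbb E_\nu\big[g_i^2\ln(g_i^2/v_i)-g_i^2+v_i\big],$$
and the integrand is nonnegative. If $i\notin H$ and $g_i>\theta$, it is at least $g_i^2\ln(1/\theta)$. Thus (7) gives
$$\sum_{i\notin H}\mathbb E_\nu\big[g_i^2\mathbf 1_{g_i>\theta}\big]\le\frac{16s}{\ln(1/\theta)}.\tag{8}$$

*Step 3: monotonicity removes the small biases.* Let $q=(1+\theta)/2$, and let $\xi_1,\dots,\xi_N$ be independent and uniform on $[0,1]$. Generate $X\sim\nu$ by $X_i=\mathbf 1[\xi_i\le p_i(X)]$. Set $Y_i=1$ for $i\in H$, and $Y_i=\mathbf 1[\xi_i\le\max\{p_i(X),q\}]$ otherwise. Then $Y\ge X$, so $Y\in A$ almost surely.

Let $P$ be the product distribution in the statement. By the chain rule and convexity,
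$$\mathrm{KL}(\mathrm{law}(Y)\,\|\,P)\le\sum_{i\notin H}\mathbb E_\nu\,\mathrm{KL}\big(\mathrm{Ber}(\max\{p_i,q\})\,\|\,\mathrm{Ber}(q)\big).$$
The inner divergence vanishes unless $p_i>q$. In that case $g_i>\theta$, and the $\chi^2$ bound shows that it is at most
$$\frac{(p_i-q)^2}{q(1-q)}=\frac{(g_i-\theta)^2}{1-\theta^2}\le g_i^2.$$
So the sum is bounded by (8). Finally, any distribution supported in $A$ has relative entropy at least $-\ln P(A)$ with respect to $P$. □

### 4.2 Privacy analysis of an arbitrary monotone query

For small leaks we use the following theorem.

**Theorem 6** (Kahn, Kalai and Linial [KKL88]). *There is $c_0>0$ such that every $f:\{0,1\}^n\to\{0,1\}$ with mean $\mu$ has an entry whose flip changes $f(T)$ with probability at least $c_0\mu(1-\mu)\ln n/n$.*

**Theorem 7.** *There is an absolute constant $c>0$ such that the following holds for large $n$. Let $0\le\delta\le n^{-2}$, and let $f$ be monotone, with each output having probability greater than $\delta^{1/4}$. If $f$ is $(\epsilon,\delta)$-private against $d$ leaked entries, then*
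$$\epsilon\ge c\,\frac{\ln n}n\min\{\ln(1/\delta),\ n^{\rho/400}\}.$$

For $\delta=0$ this covers every nonconstant monotone query.

*Proof.* Replacing $f$ by $1-f(\bar x)$ if necessary, assume that its mean is at most $\frac12$. Let $\mu_\sigma=\Pr[f(T)=1\mid\sigma]$ and $L_\sigma=-\ln\mu_\sigma$. When $\mu_\sigma>0$ and $i$ is free, put
$$r_i(\sigma)=\frac{\mu_{\sigma,t_i=1}}{\mu_\sigma}-1=1-\frac{\mu_{\sigma,t_i=0}}{\mu_\sigma}.$$
Let $A_\sigma$ be the accepted subset of the cube of free entries. By monotonicity, $r_i(\sigma)$ is the fraction of $A_\sigma$ whose neighbour in direction $i$ is rejected. So $s(A_\sigma)=\sum_ir_i(\sigma)$.

Privacy gives
$$0\le r_i(\sigma)\le\eta:=e^\epsilon-1+\sqrt\delta\qquad\text{whenever }|\sigma|\le d\text{ and }\mu_\sigma>\sqrt\delta.\tag{9}$$
Since $\sqrt\delta\le1/n$, it suffices to prove the stated bound for $\eta$ in place of $\epsilon$. We may therefore assume that $\eta\le n^{-0.9}$. If $d<n^{0.9}$, then $n^{\rho/400}\le2$, and Theorem 6 gives an $i$ with $r_i(\emptyset)\ge c_0\ln n/(4n)$. So assume also that $d\ge n^{0.9}$.

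**Claim 1.** *If $|\sigma|\le d/2$ and $\sqrt\delta<\mu_\sigma\le\frac12$, then $\max_ir_i(\sigma)\ge L_\sigma\ln n/(160n)$.*

*Proof.* Let $s=s(A_\sigma)$. By (9), $s\le n^{0.1}$. Apply Lemma 5 with $\theta=n^{-1/5}$, obtaining $|H|\le11n^{0.7}$. Write $K=80s/\ln n$.

Let $R$ contain each free entry outside $H$ independently with probability $\theta$. Let $\sigma_R$ extend $\sigma$ by ones on $H\cup R$. Drawing $R$ and then the remaining bits produces the distribution of Lemma 5. Hence $\mathbb E_R\,\mu_{\sigma_R}\ge e^{-K}$.

By the Chernoff bound, $\Pr[|R|>2n^{0.8}]\le e^{-n^{0.8}/3}\le e^{-K}/10$. So some $R$ satisfies
$$|H\cup R|\le3n^{0.8}\le d/2,\qquad \mu_{\sigma_R}\ge0.9e^{-K}.$$

Now leak these ones one at a time. By (9), each step multiplies the acceptance probability by a number in $[1,1+\eta]$. Thus $0.9e^{-K}\le\exp(-L_\sigma+3n^{-0.1})$. Since $L_\sigma\ge\ln2$, it follows that $K\ge L_\sigma/2$. This says that $s\ge L_\sigma\ln n/160$, and the claim follows. □

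Start from the empty leak. Repeatedly leak a zero at an entry maximizing $r_i(\sigma)$, stopping when $|\sigma|=\lfloor d/2\rfloor$ or $L_\sigma\ge\frac14\ln(1/\delta)$.

By (9), each step multiplies $\mu_\sigma$ by a number in $[\frac12,1]$. So $\sqrt\delta\le\delta^{1/4}/2<\mu_\sigma\le\frac12$ throughout, and Claim 1 always applies. Each step adds $-\ln(1-r_i)\ge r_i$ to $L_\sigma$, and so multiplies it by at least $1+\ln n/(160n)$. At the end,
$$L_\sigma\ge\min\Big\{\tfrac14\ln\tfrac1\delta,\ \Big(1+\frac{\ln n}{160n}\Big)^{\lfloor d/2\rfloor}\ln2\Big\}\ge\tfrac14\min\{\ln(1/\delta),\ n^{\rho/400}\}.$$
One more application of Claim 1 and (9) gives $\eta\ge L_\sigma\ln n/(160n)$, as required. □

## 5 Related Works

**Comparison to earlier results on noiseless privacy.** Theorem 4 of [BBG+11] treats boolean queries whose correlation with every $(d+1)$-junta is at most $\tau$. It averages over the leaked values and needs a failure probability larger than $\tau$. For a balanced monotone query, Theorem 6 forces $\tau=\Omega(\ln n/n)$, so that result cannot give a negligible $\delta$.

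Exact sums and histograms are studied in [BBG+11, BGKS13, GK16, DMKB19], including against adversaries who know part of the data. These guarantees carry a positive $\delta$. The bounds for voting rules in [LLXZ18] assume no auxiliary information. In that setting, the tribes function [BL90] and Theorem 6 already identify $\ln n/n$ as the best order for monotone queries. Tribes, however, is forced by $O(\ln n)$ leaked entries. We know of no earlier monotone query with vanishing pure loss against a linear number of leaked entries.

**Comparison to coin flipping and influence inequalities.** Resilient functions [AL93, Mek17] keep their output nearly balanced when $o(n/\ln^2n)$ inputs are chosen adversarially. No function does so for a linear number of inputs [KKL88]. Theorem 3 lets an output become very unlikely and still controls its probability multiplicatively.

We took the use of random clauses of logarithmic width from [AL93, BKK14], and Lemma 2 is a higher-moment version of the overlap computation in [BKK14]. The formulas of [BKK14] keep one output possible under large leaks, but falsifying a single clause rules out the other. Privacy needs both outputs, and this is the purpose of the list. The odds in (3) resemble those of the exponential mechanism [MT07].

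Lemma 5 is in the spirit of the isoperimetric conjectures of Kahn and Kalai [KK07], although it allows a small change of bias. Keevash, Lifshitz, Long and Minzer [KLLM19] find a subcube of density $e^{-O(s)}$, whereas our argument needs $e^{-O(s/\ln n)}$. The use of extremal functions for logarithmic Sobolev inequalities goes back to Rothaus [Rot81], and the identity in Lemma 4 is the standard ground-state transformation. Steps 1 and 2 of Lemma 5 adapt the martingale method of Falik and Samorodnitsky [FS07] to a non-product distribution. Step 3 is a sequential coupling in the manner of Marton [Mar86].
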